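# The Broyden class for multiobjective optimization: convergence of the restricted class and persistent failure of the DFP method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multiobjective quasi-Newton methods in which each objective has its own Hessian approximation, updated by a formula of the Broyden class between BFGS ($\phi=0$) and DFP ($\phi=1$). For strongly convex $C^2$ objectives and parameters bounded away from $1$, we prove global R-linear convergence to a Pareto optimal point, with Wolfe or exact line searches. The rate is Q-superlinear if the Hessians are Lipschitz continuous and a Wolfe search tries the unit step first. Our main result is that the DFP method can fail. For any Wolfe constants with $c_1<1/2$, we give two strongly convex polynomials in three variables and an open set of initial data from which the iterates accumulate on a closed curve containing no Pareto critical point. This happens with exact line searches and with every Wolfe search that tries the unit step first. It persists for all convex objectives sufficiently $C^2$-close to the example. Thus Powell's 1971 convergence theorem for the DFP method does not extend to two objectives.

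**Keywords:** multiobjective optimization, Pareto optimality, quasi-Newton methods, Broyden class, DFP method, Wolfe line search

**AMS subject classifications:** 49M15, 65K05, 90C29, 90C53

## 1 Introduction

A multiobjective optimization problem asks for a point at which several functions are small at the same time. Their minimizers seldom coincide, so one looks for *Pareto optimal* points, where any gain in one objective must be paid for in another.

Beginning with steepest descent [12], many scalar algorithms have been adapted to this setting without fixing weights for the objectives. Examples are Newton [11], conjugate gradient [14], and quasi-Newton methods [4, 17, 18, 21–23]. A recurring question is which scalar convergence theorems survive. For recent biobjective counterexamples concerning conjugate gradient methods, see [15].

The first quasi-Newton algorithm was the DFP method [6, 10]. The convex Broyden class [1] joins its update, $\phi=1$, to the BFGS update, $\phi=0$. For one strongly convex $C^2$ objective, Powell [19] proved that the DFP method converges with exact line searches, and Dixon [9] showed that all members of the class then produce the same iterates. With Wolfe line searches, convergence was proved by Powell [20] for BFGS and by Byrd, Nocedal, and Yuan [3] for the *restricted class*, in which $\phi$ stays bounded away from $1$. Recently, Liu, Wang, Wen, Zhang, and Yuan [13] showed that DFP with Wolfe steps can fail on a strongly convex $C^2$ function. They also proved that it cannot fail in two variables if the Hessian is locally Lipschitz. The counterexamples in [5, 8, 16] are nonconvex.

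Multiobjective quasi-Newton methods with one matrix per objective go back to [18, 23]. Prudente and Souza [21] proved global and superlinear convergence of the BFGS version on strongly convex problems, without assuming that the matrices remain bounded. In [22], they treated nonconvex problems by modifying the update. The paper [21] closes by pointing to other quasi-Newton updates. As far as we know, neither the theorem of Byrd, Nocedal, and Yuan nor Powell's DFP theorem has been settled for several objectives.

We settle both for strongly convex problems. The first theorem extends: the restricted class has the convergence properties proved for BFGS in [21], under the same hypotheses. The second does not extend, and its failure is our main result (Theorem 6.1). For any admissible Wolfe constants, we construct an example with the following features.

- It has three variables and two strongly convex polynomial objectives, of degrees four and two.
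- Every run fails, whether the line search is exact or is a Wolfe search that tries the unit step first.
- The failure persists under small changes of the starting point and initial matrices, and under small $C^2$ changes of the objectives that keep them convex.
- The initial matrices are ill conditioned. A linear change of variables makes both of them the identity and transfers the ill conditioning to the objectives.

Hence neither smoothness, nor accurate line searches, nor generic data guarantee convergence of the multiobjective DFP method.

The mechanism is geometric. A very large eigenvalue in a Hessian approximation can force the iterates to creep along a closed curve on which both objectives are constant. The DFP update carries the eigenvector along this curve according to a linear differential equation. One solution is the gradient of the corresponding objective, which returns to its initial value after each lap. With two objectives there is a second solution, and it can be amplified on every lap. The eigenvalue then grows geometrically, and the total decrease of the objectives stays small.

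Section 2 collects basic facts, and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence of the restricted class. Section 6 proves the failure of the DFP method, and Section 7 contains final remarks.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm. For symmetric matrices, $\succ$ and $\preceq$ refer to the semidefinite order. Vector inequalities are componentwise, and $\Delta_m$ is the unit simplex of $\mathbb R^m$.

For a continuously differentiable $F:\mathbb R^n\to\mathbb R^m$, consider

$$\min_{x\in\mathbb R^n}F(x).\tag{1}$$

We call $F$ convex if its components are convex. A point $x^*$ is *Pareto optimal* if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$. Put

$$\mathcal D(x,d):=\max_j\nabla F_j(x)^\top d.$$

A point $x$ is *Pareto critical* if $\mathcal D(x,d)\ge0$ for all $d$. The steepest descent direction $d_{SD}(x)$ is the negative of the element of least norm in the convex hull of $\nabla F_1(x),\dots,\nabla F_m(x)$. It is continuous in $x$.

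Given $B_1,\dots,B_m\succ0$, let $d$ and $\theta$ be the unique solution and the optimal value of

$$\min_{d\in\mathbb R^n}\ \max_j\ \nabla F_j(x)^\top d+\tfrac12d^\top B_jd.\tag{2}$$

**Lemma 2.1.** *The point $x$ is Pareto critical if and only if $\theta=0$, and if and only if $d_{SD}(x)=0$. There is $\lambda\in\Delta_m$ such that*

$$\sum_j\lambda_jB_jd=-\sum_j\lambda_j\nabla F_j(x),\qquad \theta=-\tfrac12\sum_j\lambda_jd^\top B_jd.\tag{3}$$

*Moreover,*

$$2\theta\le\mathcal D(x,d)\le\theta\le0.\tag{4}$$

**Proof.** See [21, Section 2] for the first statement and (3). By (3), $2\theta=\sum_j\lambda_j\nabla F_j(x)^\top d\le\mathcal D(x,d)$. The other inequalities follow from (2). $\square$

## 3 Algorithm

The method uses the vector Wolfe conditions of [14].

---

**Algorithm 1. A Broyden class algorithm**

Let $c_1\in\,]0,1/2[$, $c_2\in\,]c_1,1[$, $x^0\in\mathbb R^n$, and $B_1^0,\dots,B_m^0\succ0$. Set $k\leftarrow0$.

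**Step 1.** *Search direction.* Obtain $d^k$ and $\theta^k$ from (2) with $x=x^k$ and $B_j=B_j^k$.

**Step 2.** *Stopping test.* If $\theta^k=0$, stop.

**Step 3.** *Line search.* Choose $\alpha_k>0$ by one of the following rules.

**(W)** Take $\alpha_k=1$ if this value satisfies

$$F_j(x^k+\alpha_kd^k)\le F_j(x^k)+c_1\alpha_k\mathcal D(x^k,d^k)\quad\text{for all }j,\tag{5}$$

$$\mathcal D(x^k+\alpha_kd^k,d^k)\ge c_2\mathcal D(x^k,d^k).\tag{6}$$

Otherwise take any $\alpha_k$ satisfying (5)–(6).

**(E)** Take the smallest $\alpha_k>0$ with $\mathcal D(x^k+\alpha_kd^k,d^k)=0$.

Set $s_k:=\alpha_kd^k$, $x^{k+1}:=x^k+s_k$, and $y_j^k:=\nabla F_j(x^{k+1})-\nabla F_j(x^k)$.

**Step 4.** *Update.* For each $j$, choose $\phi_j^k\in[0,1]$ and set $B_j^{k+1}:=U(B_j^k,s_k,y_j^k,\phi_j^k)$, where

$$U(B,s,y,\phi):=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}+\phi\,(s^\top Bs)\Big(\frac y{s^\top y}-\frac{Bs}{s^\top Bs}\Big)\Big(\frac y{s^\top y}-\frac{Bs}{s^\top Bs}\Big)^{\!\top}.\tag{7}$$

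Set $k\leftarrow k+1$ and return to Step 1.

---

**Remark 3.1.** (i) On strongly convex problems, rule (W) with $\phi_j^k=0$ gives the method of [21]. (ii) Rule (E) stops at the first point where some objective ceases to decrease. For $m=1$ it is the usual exact line search. (iii) The algorithm is invariant under invertible linear changes of variables. (iv) If $B\succ0$ and $s^\top y>0$, then $U\succ0$ and $Us=y$. Moreover, $U$ is affine and nondecreasing in $\phi$, and

$$U(B,s,y,1)=\Big(I-\frac{ys^\top}{s^\top y}\Big)B\Big(I-\frac{sy^\top}{s^\top y}\Big)+\frac{yy^\top}{s^\top y}.\tag{8}$$

We adopt the strong convexity hypothesis of [21].

**Assumption 3.1.** The map $F$ is $C^2$, the set $\mathcal L:=\{x\mid F(x)\le F(x^0)\}$ is convex, and there are $a,b>0$ such that

$$aI\preceq\nabla^2F_j(x)\preceq bI\quad\text{for all }x\in\mathcal L\text{ and all }j.\tag{9}$$

Under this assumption $\mathcal L$ is compact.

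**Proposition 3.1.** *Under Assumption 3.1, Algorithm 1 is well defined, and*

$$s_k^\top y_j^k\ge a\|s_k\|^2,\qquad\|y_j^k\|^2\le b\,s_k^\top y_j^k.\tag{10}$$

*There is $c>0$ such that, for all $j$ and $k$,*

$$F_j(x^k)-F_j(x^{k+1})\ge c\,\big(\theta^k/\|d^k\|\big)^2.\tag{11}$$

*In particular, $\theta^k/\|d^k\|\to0$ along every infinite run.*

**Proof.** Suppose that $x^k\in\mathcal L$, all $B_j^k\succ0$, and $\theta^k<0$. The search ray leaves $\mathcal L$, so the step in (E) exists. There is also a largest $\alpha>0$ such that (5) holds on $[0,\alpha]$. This $\alpha$ satisfies (6), since otherwise (5) would hold beyond it. Under either rule $x^{k+1}\in\mathcal L$. Thus $y_j^k$ is the product of $s_k$ with an average of Hessians satisfying (9). This gives (10) and $B_j^{k+1}\succ0$.

Both rules imply (6), so $(1-c_2)|\mathcal D(x^k,d^k)|\le b\|s_k\|\|d^k\|$. Each objective decreases by at least $c_1\|s_k\||\mathcal D(x^k,d^k)|/\|d^k\|$ under (W), and by at least $a\|s_k\|^2/2$ under (E). Now (11) follows from (4). $\square$

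## 4 Global Convergence

In this section and the next, we consider infinite runs within the restricted class.

**Assumption 4.1.** There is $\eta\in\,]0,1]$ such that $\phi_j^k\le1-\eta$ for all $j$ and $k$.

The first lemma is a form of the trace and determinant estimates of [3, 20].

**Lemma 4.1.** *Let $B\succ0$, $s^\top y>0$, $0\le\phi\le1-\eta$, and $B^+:=U(B,s,y,\phi)$. Put $T:=s/\|s\|$ and $q:=T^\top BT$. Define $\beta,\omega\perp T$ by $BT=q(T+\beta)$ and $y=(T^\top y)(T+\omega)$. Then*

$$\det B^+\ge\frac{s^\top y}{q\|s\|^2}\det B,\tag{12}$$

$$\operatorname{tr}B^+\le\operatorname{tr}B+\frac{\|y\|^2}{s^\top y}-q\Big(1-\frac2\eta\|\omega\|^2\Big)-\frac\eta2q\|\beta\|^2.\tag{13}$$

**Proof.** For $\phi=0$, (12) is the standard determinant identity, and $U$ is nondecreasing in $\phi$. By (7),

$$\operatorname{tr}B^+=\operatorname{tr}B+\frac{\|y\|^2}{s^\top y}-q(1+\|\beta\|^2)+\phi q\|\omega-\beta\|^2.$$

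Young's inequality gives $(1-\eta)\|\omega-\beta\|^2\le(1-\eta/2)\|\beta\|^2+(2/\eta)\|\omega\|^2$, which proves (13). $\square$

The BFGS analysis in [21] estimates each matrix separately. Here (13) allows a trace to grow by a multiple of $q$. We therefore add the traces and use the common subproblem (2) to compare the gain in one matrix with the loss in another. Define

$$Q_k:=\sum_j\frac{s_k^\top B_j^ks_k}{\|s_k\|^2},\qquad R_k:=\sum_j\frac{\|B_j^ks_k\|^2}{s_k^\top B_j^ks_k},\qquad C_F:=\max_{j,\ x\in\mathcal L}\|\nabla F_j(x)\|.$$

**Lemma 4.2.** *Under Assumption 3.1,*

$$Q_k\|d_{SD}(x^k)\|^2\le4mC_F\frac{|\theta^k|}{\|d^k\|}R_k.$$

**Proof.** Omit the index $k$. Every model in (2) is negative at $d$, so $d^\top B_jd\le2C_F\|d\|$. Hence $Q\le2mC_F/\|d\|$. By (3) and convexity of the squared norm,

$$\|d_{SD}(x)\|^2\le\sum_j\lambda_j\|B_jd\|^2\le R\sum_j\lambda_jd^\top B_jd=2|\theta|R.$$

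Multiply the two estimates. $\square$

**Theorem 4.3.** *Under Assumptions 3.1 and 4.1, $\{x^k\}$ converges to a Pareto optimal point $x^*$.*

**Proof.** Suppose that $\liminf\|d_{SD}(x^k)\|>0$. Lemma 4.2 and Proposition 3.1 give $Q_k/R_k\to0$. By (10), $\|\omega\|^2\le b/a$ in Lemma 4.1. Thus, for large $k$,

$$\sum_j\big(\operatorname{tr}B_j^{k+1}-\operatorname{tr}B_j^k\big)\le mb+\frac{2b}{a\eta}Q_k-\frac\eta2R_k\le mb-\frac\eta4R_k.$$

It follows that $\operatorname{tr}B_1^k=O(k)$ and $\sum_{i<k}R_i=O(k)$, whence $\sum_{i<k}Q_i=o(k)$. By (10), (12), and the arithmetic–geometric mean inequality,

$$\det B_1^k\ge\Big(\frac{ak}{\sum_{i<k}Q_i}\Big)^k\det B_1^0.$$

This contradicts $\det B_1^k=O(k^n)$. Hence $\{x^k\}$ has a Pareto critical limit point $x^*\in\mathcal L$.

Choose $\lambda^*\in\Delta_m$ such that $F_*:=\sum_j\lambda_j^*F_j$ satisfies $\nabla F_*(x^*)=0$. Then

$$\frac a2\|x-x^*\|^2\le F_*(x)-F_*(x^*)\le\frac b2\|x-x^*\|^2\quad\text{on }\mathcal L.\tag{14}$$

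The values $F_*(x^k)$ decrease to $F_*(x^*)$, so $x^k\to x^*$. If $F(x)\le F(x^*)$, then $x\in\mathcal L$, and (14) gives $x=x^*$. $\square$

To obtain a rate, put $A_j:=\nabla^2F_j(x^*)$ and $e_k:=\max_j\|y_j^k-A_js_k\|/\|s_k\|$. Then $e_k\to0$. The next proof uses the potential of Byrd and Nocedal [2].

**Lemma 4.4.** *Suppose that Assumptions 3.1 and 4.1 hold, and let $t>0$. There is $C>0$ such that, for every $k$, at most $C(1+\sum_{i\le k}e_i)$ indices $i\le k$ satisfy*

$$\max_j\|(B_j^i-A_j)d^i\|>t\|d^i\|.$$

**Proof.** Fix $j$. Apply Lemma 4.1 to $\tilde B^k:=A_j^{-1/2}B_j^kA_j^{-1/2}$, with step $A_j^{1/2}s_k$ and gradient difference $A_j^{-1/2}y_j^k$. In these variables, $\|y\|^2/s^\top y$, $s^\top y/\|s\|^2$, and $\varsigma:=1-2\|\omega\|^2/\eta$ all equal $1+O(e_k)$. The positive function $\psi(B):=\operatorname{tr}B-\ln\det B$ therefore satisfies, for large $k$,

$$\psi(\tilde B^{k+1})\le\psi(\tilde B^k)+O(e_k)-\Big[\varsigma q-1-\ln(\varsigma q)+\frac\eta2q\|\beta\|^2\Big].$$

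The bracket is nonnegative. If $\|(B_j^k-A_j)d^k\|>t\|d^k\|$, then

$$(q-1)^2+q^2\|\beta\|^2=\|\tilde B^kT-T\|^2>t^2/b^2.$$

Since $\varsigma\to1$, the bracket exceeds a fixed positive constant at all sufficiently large such indices. Sum over $k$ and $j$. $\square$

We also need an error bound from [21, Section 4]:

$$\|x^k-x^*\|\le\frac2a\|d_{SD}(x^k)\|.\tag{15}$$

To verify it, take the convex combination of the objectives whose gradient at $x^k$ is $-d_{SD}(x^k)$. It is $a$-strongly convex on $\mathcal L$, and its value at $x^*$ does not exceed its value at $x^k$.

**Theorem 4.5.** *Under Assumptions 3.1 and 4.1, $\{x^k\}$ converges R-linearly to $x^*$.*

**Proof.** Use Lemma 4.4 with $t=a/2$. Outside a set of indices of density zero, $(d^k)^\top B_j^kd^k\ge a\|d^k\|^2/2$ and $\|B_j^kd^k\|\le2b\|d^k\|$ for all $j$. At these indices, (3) gives

$$\frac{|\theta^k|}{\|d^k\|}\ge\frac a4\|d^k\|\ge\frac a{8b}\|d_{SD}(x^k)\|.$$

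By (11), (14), and (15), each such iteration reduces $F_*(x^k)-F_*(x^*)$ by a fixed factor. The other iterations do not increase it. The result follows from (14). $\square$

## 5 Superlinear Local Convergence

With Lipschitz Hessians, Lemma 4.4 yields the Dennis–Moré condition [7] for every objective. The rest of the argument follows [21, Section 5].

**Theorem 5.1.** *Suppose that Assumptions 3.1 and 4.1 hold, that each $\nabla^2F_j$ is Lipschitz continuous at $x^*$, and that rule (W) is used. Then $\alpha_k=1$ for all large $k$, and $x^k\to x^*$ Q-superlinearly.*

**Proof.** Theorem 4.5 gives $\sum_ke_k<\infty$. By Lemma 4.4, $B_j^kd^k=A_jd^k+o(\|d^k\|)$ for all $j$. Hence $|\theta^k|\ge a\|d^k\|^2/4$ for large $k$, and $d^k\to0$ by Proposition 3.1. Taylor's formula and (4) give, for large $k$,

$$F_j(x^k+d^k)-F_j(x^k)\le\theta^k+o(\|d^k\|^2)\le2c_1\theta^k\le c_1\mathcal D(x^k,d^k).$$

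With $\lambda^k$ from (3), we also have $\sum_j\lambda_j^k\nabla F_j(x^k+d^k)=o(\|d^k\|)$. Therefore

$$\mathcal D(x^k+d^k,d^k)\ge-o(\|d^k\|^2)\ge c_2\theta^k\ge c_2\mathcal D(x^k,d^k).$$

Thus $\alpha_k=1$ eventually, and $\|d_{SD}(x^{k+1})\|=o(\|s_k\|)$. By (15),

$$\|x^{k+1}-x^*\|=o\big(\|x^{k+1}-x^*\|+\|x^k-x^*\|\big),$$

which proves the claim. $\square$

## 6 Failure of the DFP Method

Let $n=3$ and $m=2$. Put

$$w(x):=\|x\|^2-1,\qquad g(x):=(x_1^2-x_2^2)(w(x)+x_3)-x_1x_2+4w(x)^2,$$

and define

$$F_1^\varepsilon(x):=\frac1{31}\Big(\frac{w(x)}2+x_3+\varepsilon g(x)\Big),\qquad F_2^\varepsilon(x):=\frac{w(x)}2.\tag{16}$$

The Hessian of $g-4w^2$ has norm at most $12\|x\|^2+6\|x\|+3\le15\|x\|^2+6$, while $\nabla^2(4w^2)\succeq16wI$. Hence $\nabla^2g\succeq-22I$, and both objectives are strongly convex on $\mathbb R^3$ for $0\le\varepsilon<1/22$.

Let $\mathcal F$ be the set of convex $C^2$ maps from $\mathbb R^3$ to $\mathbb R^2$, and write

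$$\|F\|_*:=\max_{j,\ \|x\|\le2}\big(|F_j(x)|+\|\nabla F_j(x)\|+\|\nabla^2F_j(x)\|\big).$$

**Theorem 6.1.** *Let $c_1\in\,]0,1/2[$ and $c_2\in\,]c_1,1[$. For every sufficiently small $\varepsilon>0$, there are $\hat x\in\mathbb R^3$, $\hat B\succ0$, and $\delta_0>0$ with the following property. Suppose that $F\in\mathcal F$ and*

$$\|F-F^\varepsilon\|_*\le\delta_0,\qquad\|x^0-\hat x\|\le\delta_0,\qquad\|B_j^0-\hat B\|\le\delta_0\quad(j=1,2).$$

*Suppose also that $\sum_k\max_j(1-\phi_j^k)\le\delta_0$, as is the case for the DFP method. Then Assumption 3.1 holds, but every run of Algorithm 1 is infinite and satisfies*

$$\|d_{SD}(x^k)\|\ge1/40\quad\text{for all }k.$$

*Its limit points form a closed curve containing no Pareto critical point.*

The proof has three parts. Section 6.1 shows that a large eigenvalue in a suitable direction forces a short step along the curve $\{F^\varepsilon=0\}$. Section 6.2 computes the amplification of that eigenvalue over one lap in a continuous model. Section 6.3 shows that the algorithm follows this model on every lap.

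### 6.1 One iteration

For $\varepsilon=0$, the Hessians are $a_1I$ and $a_2I$, where $(a_1,a_2):=(1/31,1)$. Both objectives vanish on the circle $\Gamma^0:=\{\|x\|=1,\ x_3=0\}$. Put $\bar\lambda:=(31/32,1/32)$ and $u(x):=x+(0,0,1/2)^\top$. Then

$$\sum_j\bar\lambda_ja_j=\frac1{16},\qquad\sum_j\bar\lambda_j\nabla F_j^0(x)=\frac{u(x)}{16}.\tag{17}$$

Fix

$$\vartheta:=(1-c_2)/32,\qquad K:=2/\vartheta,\qquad P:=K+3.$$

For a point $x$, a unit vector $T$, and a scale $h>0$, consider the conditions

$$\max_j|\nabla F_j(x)^\top T|\le Ph,\qquad\frac1{K+1}\le-\frac{16}h\sum_j\bar\lambda_j\nabla F_j(x)^\top T\le K.\tag{18}$$

In the application, $T$ is the direction of the preceding step.

**Lemma 6.2.** *There is $\rho>0$, depending only on $c_1$ and $c_2$, with the following property. Let $\tau$ be either $(a_1,a_2)$ or $(1/16,1/16)$, and let $\omega_1,\omega_2\in[0,1/8]$ satisfy $\sum_j\bar\lambda_j\omega_j=1/16$. Suppose that $F\in\mathcal F$, $B_1,B_2\succ0$, $\bar x\in\Gamma^0$, and $(x,T,h)$ satisfies (18). Suppose that all the quantities*

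$$h,\quad\|F-F^0\|_*,\quad\|x-\bar x\|,\quad\|B_jT-\tau_jT\|,\quad\|h^2B_j-\omega_ju(\bar x)u(\bar x)^\top\|\tag{19}$$

*are at most $\rho$. Then $x$ is not Pareto critical. Every step $s=\alpha d$ allowed by (W) or (E), with $T^+:=s/\|s\|$, satisfies*

$$\vartheta h\le\|s\|\le Ph,\qquad\|T^+-T\|\le1/2.\tag{20}$$

*Moreover, $(x+s,T^+,h^+)$ satisfies (18) whenever $|h^+/h-1|\le\rho$.*

**Proof.** Suppose that there is a sequence of counterexamples with $\rho\to0$. We suppress its index. After passing to a subsequence, $\tau$ and the line search rule are fixed, and $\bar x$, $T$, $\omega_j$, and $p_j:=-\nabla F_j(x)^\top T/h$ converge. In limiting expressions, these symbols denote the limits. The vectors $\nabla F_1^0(\bar x)$ and $\nabla F_2^0(\bar x)$ are linearly independent, so $x$ is eventually noncritical. By (18), they span the plane orthogonal to the limit of $T$. Put $u:=u(\bar x)$ and

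$$\xi:=16\sum_j\bar\lambda_jp_j\in[1/(K+1),K].$$

*The direction.* Choose convergent $3\times2$ matrices $Q$ whose columns are orthonormal bases of $T^\perp$. Substitute $d=h\zeta T+h^2Qz$ in (2), where $(\zeta,z)\in\mathbb R\times\mathbb R^2$. By (19), the $j$th model divided by $h^2$ converges, uniformly on bounded sets, to

$$m_j(\zeta,z):=-p_j\zeta+\tfrac12\tau_j\zeta^2+\nabla F_j^0(\bar x)^\top Qz+\tfrac12\omega_j(u^\top Qz)^2.$$

For either choice of $\tau$, (17) gives

$$\sum_j\bar\lambda_jm_j(\zeta,z)=\frac{(\zeta-\xi)^2+(u^\top Qz+1)^2-(\xi^2+1)}{32}.$$

On the line $\{\zeta=\xi,\ u^\top Qz=-1\}$, the difference $m_1-m_2$ is affine and nonconstant, because $\nabla F_1^0(\bar x)-\nabla F_2^0(\bar x)$ is not parallel to $u$. Its zero is therefore the unique minimizer of $\max_jm_j$. Both models equal $-(\xi^2+1)/32$ there.

By convexity and locally uniform convergence, the minimizers of the rescaled subproblems converge to this point. Hence $d/h\to\xi T$ and

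$$-\frac{\nabla F_j(x)^\top d}{h^2}\to\sigma_j:=\frac{\xi^2+1}{32}+\frac{\tau_j\xi^2+\omega_j}2.$$

Since $\sum_j\bar\lambda_j\sigma_j=(\xi^2+1)/16$, the number $\sigma:=\min_j\sigma_j$ lies between $(\xi^2+1)/32$ and $(\xi^2+1)/16$. Uniformly for bounded $\alpha$,

$$\frac{F_j(x+\alpha d)-F_j(x)}{h^2}\to-\sigma_j\alpha+\frac{a_j\xi^2\alpha^2}2,\qquad\frac{\nabla F_j(x+\alpha d)^\top d}{h^2}\to-\sigma_j+a_j\xi^2\alpha.\tag{21}$$

*The step size.* The function $F_2$ is convex and does not increase. By (21), the step sizes are bounded. We may assume that they converge to some $\alpha$, and then

$$\alpha\xi^2\le2\sigma_2\le\frac3{16}+\Big(\frac1{16}+\tau_2\Big)\xi^2.\tag{22}$$

Both rules imply (6), so $a_j\xi^2\alpha\ge\sigma_j-c_2\sigma$ for some $j$. As $a_j\le1$,

$$\alpha\xi^2\ge(1-c_2)\sigma\ge\vartheta(\xi^2+1).\tag{23}$$

We claim that

$$\alpha\le1\qquad\text{or}\qquad\alpha\xi^2\le(\xi^2+1)/2.\tag{24}$$

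If $\tau_2=1/16$ or $\xi^2\le1/2$, the second alternative follows from (22). Otherwise $\tau=(a_1,a_2)$ and $\xi^2>1/2$. Then $\sigma_2<\xi^2$ by (22), so eventually $\nabla F_2(x+d)^\top d>0$. Rule (E) thus gives a step size below $1$, and the unit step satisfies (6). Eventually it also satisfies (5), because

$$-\sigma_j+\frac{a_j\xi^2}2\le-\frac{\xi^2+1}{32}\le-\frac\sigma2<-c_1\sigma.$$

Rule (W) therefore takes the unit step. This proves (24).

*The new slopes.* By (21),

$$-\frac{\nabla F_j(x+s)^\top T^+}{h^+}\to p_j^+:=\frac{\sigma_j-a_j\xi^2\alpha}\xi.$$

Both terms in the numerator lie in $[0,\xi^2+1]$, so $|p_j^+|\le\xi+1/\xi\le K+2<P$. Furthermore,

$$\xi^+:=16\sum_j\bar\lambda_jp_j^+=(1-\alpha)\xi+\frac1\xi.$$

By (23) and (24),

$$\frac1{K+1}<\min\Big\{\frac1\xi,1\Big\}\le\xi^+\le(1-\vartheta)(K+2)<K.$$

Finally, $T^+-T\to0$ and $\|s\|/h\to\alpha\xi\in[2\vartheta,K+2]$. All the required inequalities hold strictly in the limit, a contradiction. $\square$

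### 6.2 Transport along the level curve

From now on, $O(\cdot)$ involves only absolute constants. For small $\varepsilon$, the implicit function theorem shows that $\{F^\varepsilon=0\}$ is a closed curve on the unit sphere. Parametrized by the polar angle $t$ of $(x_1,x_2)$, it is

$$\gamma(t)=\big(\cos t,\ \sin t,\ \tfrac\varepsilon2\sin2t\big)^\top+O(\varepsilon^2).$$

It is smooth in $(t,\varepsilon)$, so the expansions below may be differentiated in $t$. Put $G:=31F_1^\varepsilon$ and

$$T(t):=\frac{\gamma'(t)}{\|\gamma'(t)\|},\qquad J(t):=\big[\nabla G(\gamma(t)),\ \nabla F_2^\varepsilon(\gamma(t))\big].$$

The columns of $J$ form a basis of $T^\perp$. Since $T^\top\nabla^2F_j^\varepsilon(\gamma)T>0$, there is a unique $3\times2$ matrix $Z_j(t)$ with

$$J^\top Z_j=I,\qquad T^\top\nabla^2F_j^\varepsilon(\gamma)Z_j=0.$$

Let $\Phi_j(t)$, with $\Phi_j(0)=I$, be the fundamental matrix of

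$$\zeta'=M_j(t)\zeta,\qquad M_j:=-Z_j^\top J'.\tag{25}$$

Equation (25) is equivalent to $Z_j^\top(J\zeta)'=0$. It says that $(J\zeta)'$ is a multiple of $(\nabla F_j^\varepsilon(\gamma))'$.

**Lemma 6.3.** *We have $\Phi_j(t)=I+O(\varepsilon)$ for $|t|\le7$, and $\Phi_2(2\pi)=I$. For small $\varepsilon>0$, the matrix $\Phi_1(2\pi)$ fixes $e:=(1,0)^\top$ and has an eigenvector $v$ with eigenvalue $\mu$, where*

$$v=(1,1)^\top+O(\varepsilon),\qquad\mu=1+3\pi\varepsilon^2+O(\varepsilon^3)>1.$$

**Proof.** For $\varepsilon=0$, both columns of $J'$ equal $T$, so $M_j=0$. This gives the first assertion.

Put $\nu:=\gamma\times T$. Then $\nu'=-\kappa\gamma'$, where

$$\kappa=\frac{\det[\gamma,\gamma',\gamma'']}{\|\gamma'\|^3}=-\tfrac32\varepsilon\sin2t+O(\varepsilon^2)$$

is the geodesic curvature. Since $\nabla F_2^\varepsilon(\gamma)=\gamma$, the choices $J\zeta=\gamma$ and $J\zeta=\nu$ give two independent periodic solutions of (25) for $j=2$. Hence $\Phi_2(2\pi)=I$.

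Now take $j=1$. Along the curve, $w=0$, $x_3=\frac\varepsilon2\sin2t+O(\varepsilon^2)$, and $\nu$ is a unit vector equal to $(0,0,1)^\top+O(\varepsilon)$. Differentiating (16), we find

$$\gamma^\top\nabla G=1+\varepsilon\big(2\cos2t-\tfrac12\sin2t\big)+O(\varepsilon^2),\qquad\nu^\top\nabla G=1+\varepsilon\cos2t+O(\varepsilon^2).$$

Thus $\nabla G=(r\gamma+\nu)/\chi$ along the curve, with periodic functions $r$ and $\chi$ satisfying

$$\chi=1-\varepsilon\cos2t+O(\varepsilon^2),\qquad r-\kappa=1+\varepsilon(\cos2t+\sin2t)+O(\varepsilon^2).$$

For $\zeta=(X,Y)^\top$, equation (25) says that $X'\nabla G+Y'\gamma+Y\gamma'$ is a multiple of

$$(\nabla G)'=\Big(\frac r\chi\Big)'\gamma+\Big(\frac1\chi\Big)'\nu+\frac{r-\kappa}\chi\gamma'.$$

Put $W:=Y/(r-\kappa)$. The $\gamma'$ components show that the multiple is $W\chi$. Comparing the other components gives

$$X'=-W\chi',\qquad Y'=Wr',\qquad\text{and hence}\qquad W'=\frac{\kappa'}{r-\kappa}W.$$

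In particular, $e$ is a constant solution.

Consider the solution with $\zeta(0)=(0,1)^\top$, and put $\mu:=Y(2\pi)=W(2\pi)/W(0)$. Since $\kappa$ is periodic,

$$\ln\mu=\int_0^{2\pi}\kappa'\Big(\frac1{r-\kappa}-1\Big)dt=3\varepsilon^2\int_0^{2\pi}\cos2t\,(\cos2t+\sin2t)\,dt+O(\varepsilon^3)=3\pi\varepsilon^2+O(\varepsilon^3).$$

Also $W(t)-W(0)=-\frac32\varepsilon\sin2t+O(\varepsilon^2)$. Since $\chi$ is periodic,

$$X(2\pi)=-\int_0^{2\pi}(W-W(0))\chi'\,dt=3\varepsilon^2\int_0^{2\pi}\sin^22t\,dt+O(\varepsilon^3)=3\pi\varepsilon^2+O(\varepsilon^3).$$

The required eigenvector is $v:=(X(2\pi)/(\mu-1),\,1)^\top$. $\square$

Observe that $J(t)v=2u(\gamma(t))+O(\varepsilon)$. The amplified direction is therefore the one required by Lemma 6.2.

### 6.3 One lap

We first fix $\varepsilon>0$ so small that all terms $O(\varepsilon)$ below are small compared with $\rho$ and with the numerical constants that occur. We then choose $\delta>0$ small. Consider a run of Algorithm 1 with

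$$F\in\mathcal F,\qquad\|F-F^\varepsilon\|_*\le\delta,\qquad F_2(x^0)\le\delta,\qquad\sum_k\max_j(1-\phi_j^k)\le\delta.$$

By convexity, $\{F_2\le\delta\}$ lies in the ball of radius $2$, so Assumption 3.1 holds. In this subsection, $o(1)$ denotes a quantity bounded by a function of $\delta$ that tends to zero with $\delta$. This function may depend on $\varepsilon,c_1,c_2$, but not on $F$, the run, or the indices.

Let $T_0:=T(0)$ and $T_k:=s_{k-1}/\|s_{k-1}\|$ for $k\ge1$. Let $t_k$ be the polar angle of $x^k$, with consecutive values differing by at most $\pi$, and put

$$J_k:=[31\nabla F_1(x^k),\ \nabla F_2(x^k)].$$

For $0<h\le\delta$, call the index $k$ *$h$-regular* if:

- $\|F(x^k)\|_\infty\le\delta$;
- $(x^k,T_k,h)$ satisfies (18), and $T_k^\top T(t_k)>0$;
- $\|s_{k-1}\|\le P\delta$ if $k\ge1$, and $\max_j\|B_j^0T_0-T_0/16\|\le\delta$ if $k=0$.

The first condition places $x^k$ near the curve $\gamma$. The second makes $T_k$ almost orthogonal to both gradients and fixes its orientation. Thus, at an $h$-regular index,

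$$x^k=\gamma(t_k)+o(1),\quad J_k=J(t_k)+o(1),\quad T_k=T(t_k)+o(1),\quad\|J_k^\top T_k\|\le32Ph.\tag{26}$$

For $k\ge1$, the secant equation gives $B_j^kT_k=\nabla^2F_j^\varepsilon(\gamma(t_k))T(t_k)+o(1)$. In all cases,

$$B_j^kT_k=\tau_jT_k+O(\varepsilon)+o(1),\tag{27}$$

with $\tau=(a_1,a_2)$ for $k\ge1$ and $\tau=(1/16,1/16)$ for $k=0$.

Consequently, the equations $J_k^\top Z_j^k=I$ and $T_k^\top B_j^kZ_j^k=0$ define uniformly bounded $3\times2$ matrices $Z_j^k$. For $k\ge1$, $Z_j^k=Z_j(t_k)+o(1)$. We follow the large part of $B_j^k$ through the $2\times2$ matrix

$$S_j^k:=(Z_j^k)^\top B_j^kZ_j^k\succ0.$$

Omit indices and put $z:=BT/(T^\top BT)$. The identity $I=Z(J-zT^\top J)^\top+Tz^\top$ holds on $T$ and on the columns of $Z$, hence on $\mathbb R^3$. It gives

$$B=(J-zT^\top J)\,S\,(J-zT^\top J)^\top+(T^\top BT)zz^\top.\tag{28}$$

**Lemma 6.4.** *Suppose that $k,\dots,i$ are $h$-regular, $|t_k|\le2P\delta$, and $\|h^2S_j^k\|\le1$ for $j=1,2$. Suppose also that $t_l<2\pi$ and $\vartheta h\le\|s_l\|\le Ph$ for $k\le l<i$. Then*

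$$t_{l+1}-t_l=(1+O(\varepsilon)+o(1))\|s_l\|\quad(k\le l<i),\tag{29}$$

$$h^2S_j^i=\Phi_j(t_i)\,h^2S_j^k\,\Phi_j(t_i)^\top+o(1).\tag{30}$$

**Proof.** Put $\Delta t:=t_{l+1}-t_l$. By (26), $s_l=\|s_l\|(T(t_l)+o(1))$. Hence $\Delta t=\|s_l\|(\|\gamma'(t_l)\|^{-1}+o(1))$, which proves (29). In particular, $i-k\le7/(\vartheta h)$. Integrating the Hessians along $s_l$ gives

$$J_{l+1}-J_l=\Delta t\,J'(t_l)+h\,o(1).$$

Fix $j$, omit the index $l$, and use a plus sign for $l+1$. By the secant equation, $y^\top Z^+=0$. Formula (8) shows that the DFP update leaves the quadratic form of $B$ unchanged on $y^\perp$. With $\bar S:=(Z^+)^\top BZ^+$, Remark 3.1(iv) therefore gives

$$\phi\bar S\preceq S^+\preceq\bar S.$$

Put $r:=(Z^+)^\top z$. By (28) and $(Z^+)^\top J^+=I$,

$$\bar S=NSN^\top+(T^\top BT)rr^\top,\qquad N:=I-(Z^+)^\top(J^+-J)-rT^\top J.$$

For $l\ge1$, we have $r=(Z^+-Z)^\top z=o(1)$. Thus (26) yields

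$$N=I+\Delta t\,M_j(t_l)+h\,o(1).$$

For $l=0$, the vector $r$ is bounded, and the last error is instead bounded by a constant times $h$.

The matrices $\hat S^l:=h^2S_j^l$ consequently satisfy

$$\hat S^{l+1}=\hat S^l+\Delta t\big(M_j(t_l)\hat S^l+\hat S^lM_j(t_l)^\top\big)+E_l,\qquad\|E_l\|\le\epsilon_l(1+\|\hat S^l\|),$$

with $\sum_{l=k}^{i-1}\epsilon_l=o(1)$. Indeed, there are at most $7/(\vartheta h)$ errors of size $h\,o(1)$. The index $l=0$ and the terms $1-\phi_j^l$ together contribute at most a constant times $\delta$.

This is Euler's method for $S'=M_jS+SM_j^\top$ on a bounded interval, with mesh $o(1)$ and total perturbation $o(1)$. Since $t_k=o(1)$, the discrete Gronwall inequality gives (30). $\square$

With $v$ and $e$ from Lemma 6.3, write uniquely

$$S_j^k=\Lambda_jvv^\top+\Lambda_j'(ve^\top+ev^\top)+\Lambda_j''ee^\top.$$

Positive definiteness gives $\Lambda_j>0$. We say that *a lap of scale $h$ starts at $k$* if $k$ is $h$-regular, $t_k$ is within $2P\delta$ of $2\pi\mathbb Z$, and

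$$\Lambda_2\le\tfrac32\Lambda_1,\qquad|\Lambda_j'|,|\Lambda_j''|\le\varepsilon\Lambda_1\quad(j=1,2),\qquad64h^2\sum_j\bar\lambda_j\Lambda_j=1.\tag{31}$$

**Lemma 6.5.** *For each sufficiently small $\varepsilon>0$, there is $q\in\,]0,1[$ such that the following holds for all sufficiently small $\delta$. If a lap of scale $h$ starts at $k$ and $\|F(x^k)\|_\infty+14Ph\le\delta$, then a lap of scale $h'\le qh$ starts at some $k'>k$. The indices $k,\dots,k'$ are $h$-regular, and*

$$\|F(x^{k'})-F(x^k)\|_\infty\le14Ph.$$

*Between $k$ and $k'$, the angle increases by at least $\pi$, in positive increments of at most $2Ph$.*

**Proof.** Shift the angles by a multiple of $2\pi$ so that $|t_k|\le2P\delta$. Put $\omega_j:=4h^2\Lambda_j$. By (31),

$$\sum_j\bar\lambda_j\omega_j=\frac1{16},\qquad\frac1{24}\le\omega_1\le\frac2{31},\qquad0<\omega_2\le\frac3{31},$$

and $h^2S_j^k=\frac14\omega_jvv^\top+O(\varepsilon)$. Thus the hypotheses of Lemma 6.4 hold for $i=k$.

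Suppose that they hold for some $i$ with $t_i<2\pi$. Set $\bar x:=(\cos t_i,\sin t_i,0)^\top$. By (26), (28), (30), and Lemma 6.3,

$$h^2B_j^i=\omega_ju(\bar x)u(\bar x)^\top+O(\varepsilon)+o(1).$$

Together with (26) and (27), this shows that every quantity in (19) is $O(\varepsilon)+o(1)$, hence at most $\rho$. Lemma 6.2 applies at iteration $i$. It gives (20), and it gives (18) at $i+1$. By (20) and (26), $T_{i+1}^\top T(t_{i+1})>0$.

By (29) and $\|s_i\|=o(1)$, the steps $s_k,\dots,s_i$ have total length at most $7$. The Hessians have norm at most $2$ along them, so

$$|F_j(x^{l+1})-F_j(x^l)|\le|\nabla F_j(x^{l+1})^\top s_l|+\|s_l\|^2\le2Ph\|s_l\|.$$

Hence $\|F(x^{i+1})-F(x^k)\|_\infty\le14Ph$. The index $i+1$ is therefore $h$-regular, and the hypotheses of Lemma 6.4 hold for $i+1$.

Each step increases the angle by an amount in $[\vartheta h/2,2Ph]$. The induction thus reaches a first index $k'$ with $t_{k'}\ge2\pi$, and $t_{k'}\le2\pi+2P\delta$. By (30) and Lemma 6.3, up to errors $h^{-2}o(1)$, the coefficients at $k'$ are

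$$(\mu^2\Lambda_1,\ \mu\Lambda_1',\ \Lambda_1'')\qquad\text{and}\qquad(\Lambda_2,\ \Lambda_2',\ \Lambda_2'').$$

The first coefficient is multiplied by $\mu^2$, and every other one by at most $\mu$. Since $\mu>1$ is fixed and $h^2\Lambda_1\ge1/96$, the inequalities in (31) hold at $k'$ for small $\delta$.

Define $h'$ by the equality in (31) at $k'$. Then

$$(h/h')^2=1+16\bar\lambda_1\omega_1(\mu^2-1)+o(1).$$

For small $\delta$, this lies between $1+(\mu^2-1)/2$ and $1+2(\mu^2-1)$. Thus $h'\le qh$ with $q:=(1+(\mu^2-1)/2)^{-1/2}$, and $|h'/h-1|=O(\varepsilon^2)\le\rho$. The last assertion of Lemma 6.2 shows that $k'$ is also $h'$-regular. $\square$

### 6.4 Proof of the main theorem

**Proof of Theorem 6.1.** Fix $\varepsilon$, $q$, and $\delta$ as in Lemma 6.5. For $h_0>0$, put

$$\hat x:=\gamma(0)-h_0T_0,\qquad\hat B:=\frac1{16}I+\frac1{64h_0^2}J(0)vv^\top J(0)^\top.$$

First take $F=F^\varepsilon$, $x^0=\hat x$, and $B_1^0=B_2^0=\hat B$. Then $\hat BT_0=T_0/16$. As $h_0\to0$,

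$$F(x^0)\to0,\qquad t_0\to0,\qquad64h_0^2S_j^0\to vv^\top.$$

If $h$ is defined by the equality in (31), it follows that $h/h_0\to1$ and

$$-\frac{\nabla F_j(x^0)^\top T_0}h\to T_0^\top\nabla^2F_j^\varepsilon(\gamma(0))T_0=a_j+O(\varepsilon).$$

By (17), the weighted slope in (18) tends to $1+O(\varepsilon)$. We can therefore fix $h_0$ so that a lap starts at $0$, all its defining inequalities are strict, and

$$\|F(x^0)\|_\infty+\frac{14Ph}{1-q}<\delta.\tag{32}$$

These finitely many strict inequalities depend continuously on $(F,x^0,B_1^0,B_2^0)$. They remain valid for all the data in the theorem if $\delta_0\le\delta$ is small enough.

By (32), Lemma 6.5 can be applied indefinitely. Indeed, after $i$ laps the scale is at most $q^ih$, and $F$ has changed by at most $14Ph(1+q+\dots+q^{i-1})$. The run is thus infinite, and every index is regular for some scale. With $\bar x:=(\cos t_k,\sin t_k,0)^\top$, (26) gives

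$$\bar x^\top\nabla F_j(x^k)=a_j+O(\varepsilon)+o(1)\ge1/40\qquad(j=1,2).$$

Every convex combination of the gradients therefore has norm at least $1/40$. The same bound holds at every limit point.

Finally, $F(x^k)$ decreases to some $F^\infty$ with $\|F^\infty\|_\infty\le\delta$. By the implicit function theorem, $\{F=F^\infty\}$ is a closed curve near $\gamma$ with exactly one point for each polar angle. It contains all the limit points. Since $t_k\to\infty$ and $t_{k+1}-t_k\to0$, each of its points is a limit point. $\square$

**Corollary 6.6.** *Fix $c_1$ and $c_2$ as in Algorithm 1 and either line search rule, and let $\phi_j^k=\phi\in[0,1]$ be constant.*

*(i) Let $n\ge3$ and $m\ge2$. Algorithm 1 stops at or converges to a Pareto optimal point for all data satisfying Assumption 3.1 if and only if $\phi<1$.*

*(ii) For $\phi=1$, there are two strongly convex polynomials on $\mathbb R^3$ and a nonempty open set of starting points from which no run with $B_1^0=B_2^0=I$ has a Pareto critical limit point.*

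*(iii) For $\phi<1$ and the problems and initial data of Theorem 6.1, $\|d_{SD}(x^k)\|\ge1/40$ for all $k\le\delta_0/(1-\phi)$.*

**Proof.** For (i), sufficiency follows from Theorem 4.3, whose last paragraph also shows that a critical point in $\mathcal L$ is Pareto optimal. Necessity for $(n,m)=(3,2)$ follows from Theorem 6.1. For larger $m$, repeat the second objective and its matrix. For larger $n$, add half the squared norm of the new variables to every objective, start these variables at zero, and use block diagonal initial matrices. The original variables then evolve as before.

For (ii), substitute $x=\hat B^{-1/2}\tilde x$ in Theorem 6.1.

For (iii), keep the first $k$ updates and set all later parameters equal to $1$. The resulting run satisfies the hypotheses of Theorem 6.1 and has the same iterate $x^k$. $\square$

## 7 Conclusions

For strongly convex $C^2$ multiobjective problems with one Hessian approximation per objective, every fixed member of the convex Broyden class is globally convergent except DFP. The exception occurs for polynomial objectives, with exact line searches, and on an open set of problems and initial data. In particular, the theorems of Powell [19] and Dixon [9] both fail with two objectives.

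The construction is asymptotic, and we have not computed explicit values of $\varepsilon$ or $\delta_0$. It does not indicate how often the failure occurs on standard test problems, and it leaves the case of two variables undecided. It would also be useful to know the exact worst-case growth of the iteration count as $\phi\to1$, for which Corollary 6.6(iii) gives a lower bound.
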